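# Dual Newton's Methods for Degenerate Linear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhadan's dual Newton's methods for linear second-order cone programming are studied. Their local super-linear convergence is known at strictly complementary solutions which are non-degenerate in both the primal and the dual problem. It is proved that both non-degeneracy assumptions can be removed without changing the Newton direction, if the unit step is replaced by steps tending to one. Under strict complementarity and the dual Slater condition, convergence with order two (quadratic up to a logarithmic factor) takes place from a set of starting points of density one at the dual solution. If this solution is not unique, the same holds at almost every dual solution after a generic linear transformation of the equality constraints. The result follows from an exact criterion for the Newton step, which also covers some problems without strict complementarity or quadratic growth. Finally, after one bounding constraint is added, the methods with backtracking converge from an explicit starting point whenever the optimality conditions are solvable, and the order is two under strict complementarity alone.

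**Keywords:** Linear second-order cone programming · Dual Newton's method · Degeneracy · Local and global convergence · Order of convergence

## 1 Introduction

In [1] Zhadan proposed two dual Newton's methods for the linear second-order cone programming problem (SOCP), continuing the approach developed for linear programming in [2]. The primal variable is eliminated from the optimality conditions, and the Newton method is applied to the remaining equation $F(u)=0$. By Theorem 1 of [1], the methods converge locally with super-linear rate if the solutions are strictly complementary, primal non-degenerate and dual non-degenerate. At a dual degenerate solution the matrix used for the elimination is singular, so the formula for $F$ is not even defined there.

Weaker assumptions are known to suffice for other algorithms. The methods of [3, 4] do without strict complementarity but keep non-degeneracy conditions. In [5] a correction step is added to the semismooth Newton method, and in [6] the step is regularized and an error bound is assumed. In semidefinite programming, predictor-corrector methods which follow the central path converge super-linearly [7] and quadratically [8] under strict complementarity without non-degeneracy. The plain Newton direction has a worse record. At singular solutions of smooth equations it typically gives linear convergence from a starlike domain [9, 10], and primal-dual steps without centering may converge to a non-optimal point [11].

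In the present paper we show that the direction of [1] needs no regularization, centering or identification of active cones. The reason is that near a degenerate solution the leading part of $F$, although nonlinear, is homogeneous of degree one. By Euler's identity the Newton step is exact for such a map. This leads to two results.

- Theorem 1 gives local convergence with order two from a set of starting points of density one. Its hypothesis is also necessary for the Newton step to be super-linearly accurate on an open set of rays (Proposition 3). The hypothesis holds under strict complementarity and the dual Slater condition, provided that the dual solution is unique or the equalities are transformed generically. It also holds in an example where all three assumptions of [1] fail together with quadratic growth.
- Theorem 2 and Corollary 1 give global convergence, once the primal feasible set is bounded and the starting point is chosen in an explicit domain. The order is two if a strictly complementary solution exists. No Slater condition, uniqueness or genericity is required of the original problem.

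In both theorems the step lengths are less than one. At degenerate solutions we estimate a single unit step, but we do not claim convergence of the iteration with unit steps.

Several ideas are borrowed. Regular directions and starlike domains come from Griewank [9]. Homogeneous local models were used for degenerate linear programs in [12]. Super-linear convergence without centering was obtained for linear complementarity problems in [13]. Lemma 1 is a Jordan-algebraic form of results of Monteiro and Pang [14], and the estimates in Lemma 4 follow the pattern of the analysis of weighted paths in [15, 16]. All these auxiliary statements are proved below.

In Sect. 2 the problem is stated, and in Sect. 3 the methods are described. Section 4 studies the map $F$ near a degenerate solution. Local convergence is proved in Sect. 5 and global convergence in Sect. 6.

We write $\mathcal N(A)$ and $\mathcal R(A)$ for the null space and the range of a matrix, and $P_L$ for the orthogonal projector onto a subspace $L$. The letter $C$ denotes positive constants which may change from line to line. A sequence with errors $\varepsilon_k$ *converges with order two* if $\varepsilon_{k+1}=O(\varepsilon_k^p)$ for every $p<2$ and $\varepsilon_k=O(q^{2^k})$ for some $q<1$.

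## 2 The Problem and Its Optimality Conditions

Let $K\subset\mathbb R^n$ be a product of Lorentz cones $\{[z^0;\bar z]: z^0\ge\|\bar z\|\}$, half-lines being allowed. Consider the problems

$$\min\ \langle c,x\rangle,\quad Ax=b,\quad x\in K, \tag{1}$$

$$\max\ \langle b,u\rangle,\quad y(u)=c-A^Tu\in K. \tag{2}$$

The product $x\circ y$ is defined in each block as $[\langle x,y\rangle;\ x^0\bar y+y^0\bar x]$. Its unit is $e$, and $\mathrm{Arr}(x)$ is the matrix of the map $y\mapsto x\circ y$. The optimality conditions are

$$x\circ y=0,\quad Ax=b,\quad y=y(u),\quad x\in K,\quad y\in K. \tag{3}$$

Throughout the paper the $m$ rows of $A$ are linearly independent, $b\ne0$, and (3) has a solution. A solution is *strictly complementary* if $x+y\in\operatorname{int}K$. The *Slater condition* means that $y(u)\in\operatorname{int}K$ for some $u$. We write $x\succeq z$ if $x-z\in K$.

We use the following standard facts [17, 18]. The cone $K$ is self-dual and consists of the squares $z\circ z$. The identity $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$ holds. Every $z$ has a spectral decomposition $z=\sum\lambda_if_i$ with nonzero idempotents $f_i\in K$ and $z\circ f_i=\lambda_if_i$. It defines $z^{-1}$, $z^{1/2}$ and $\ln z$ for $z\in\operatorname{int}K$. The least eigenvalue of $\mathrm{Arr}(z)$ is $\min\lambda_i$. The symmetric matrix $Q_z=2\mathrm{Arr}(z)^2-\mathrm{Arr}(z\circ z)$ maps $K$ into $K$, and $Q_ze=z\circ z$. For invertible $z$ we have $Q_z^{-1}=Q_{z^{-1}}$.

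These facts, and the Peirce decomposition recalled in Sect. 4, hold in every Euclidean Jordan algebra. The proofs use nothing specific to Lorentz cones. Hence the results apply to subalgebras, and they remain valid for all symmetric cones, including semidefinite programming.

**Lemma 1.**

*(a) If $x\in\operatorname{int}K$ and $x\circ z\in K$, then $z\in K$.*

*(b) If $x,y\in K$ and $x\circ y\in\operatorname{int}K$, then $x,y\in\operatorname{int}K$ and $\langle z,\mathrm{Arr}(x)^{-1}\mathrm{Arr}(y)z\rangle>0$ for all $z\ne0$.*

*(c) Let $a\in\operatorname{int}K$, and let a subspace $L$ intersect $\operatorname{int}K$. For every $g\in\operatorname{int}K$ there are $x\in a+L^\perp$ and $y\in L$, both in $\operatorname{int}K$, with $x\circ y=g$.*

*Proof.* If $z\circ f_i=\lambda_if_i$, then $\langle x\circ z,f_i\rangle=\lambda_i\langle x,f_i\rangle$. This gives (a) and the first assertion of (b). For the second one, write $z=x\circ q$. The quantity in question equals

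$$\langle x\circ q,\,y\circ q\rangle=\tfrac12\langle x,Q_qy\rangle+\tfrac12\langle x\circ y,\,q\circ q\rangle>0 .$$

To prove (c), take $p\in L\cap\operatorname{int}K$. The function $\langle p,x\rangle-\langle e,\ln x\rangle$ attains its minimum on $(a+L^\perp)\cap\operatorname{int}K$. At the minimizer $p-x^{-1}\in L$, so $g=e$ is attained with $y=x^{-1}$.

By (b), the map $(\delta x,\delta y)\mapsto y\circ\delta x+x\circ\delta y$ is injective on $L^\perp\times L$. By the inverse function theorem the set of attained $g$ is open. It is also closed in $\operatorname{int}K$. Indeed, the equalities $\langle p,x\rangle=\langle p,a\rangle$ and $\langle a,y\rangle=\langle e,g\rangle$ bound $x$ and $y$, and limit points are interior by (b). Since $\operatorname{int}K$ is connected, (c) follows. □

## 3 The Dual Newton's Methods

Following [1], put

$$\Phi(y)=A^TA+\mathrm{Arr}(y),\qquad x(u)=\Phi^{-1}(y(u))A^Tb,\qquad F(u)=Ax(u)-b .$$

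In terms of the residual $w(u)=-F(u)$, the definition of $x=x(u)$ reads

$$x\circ y=A^Tw,\qquad Ax=b-w. \tag{4}$$

The Jacobian of $F$ is $G(u)=A\Phi^{-1}(y)\mathrm{Arr}(x)A^T$. We consider the process

$$u_{k+1}=u_k+\alpha_k\Delta(u_k),\qquad \Delta(u)=-G^{-1}(u)F(u). \tag{5}$$

For $\alpha_k=1$ this is the first method of [1], formula (14) there.

The second method, formula (21) of [1], uses $x(u,y)=\Phi^{-1}(y)\,[A^Tb+\tau(y-y(u))]$ with $\tau>0$. It is the Newton method for the equations $\Psi^{(1)}=Ax(u,y)-b=0$ and $\Psi^{(2)}=y\circ x(u,y)=0$. Since

$$A^T\Psi^{(1)}+\Psi^{(2)}=\tau(y-y(u)),$$

it is also the Newton method for $\Psi^{(1)}=0$, $y-y(u)=0$. The last equation is linear. Therefore, when started with $y_0=y(u_0)$, the second method generates the points $[u_k;y(u_k)]$ of (5), for any step lengths. All results below apply to it in this sense.

For $x=x(u)$ and $y=y(u)$ define the linear operator

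$$J(\delta x,\delta u)=[A\delta x;\ y\circ\delta x-x\circ A^T\delta u].$$

**Proposition 1.** *Let $\Phi(y(u))$ be nonsingular. Then $G(u)$ is nonsingular if and only if $J$ is. In this case $\Delta=\Delta(u)$ is determined by the system*

$$J(\Delta x,\Delta)=[b-Ax;\ -x\circ y]. \tag{6}$$

*Moreover, if $\tilde u=u+\alpha\Delta$ and $\Phi(y(\tilde u))$ is nonsingular, then with $\Delta y=-A^T\Delta$*

$$w(\tilde u)=(1-\alpha)w(u)+\alpha^2A\Phi^{-1}(y(\tilde u))(\Delta x\circ\Delta y). \tag{7}$$

*Proof.* Consider the system $J(\delta x,\delta u)=[q;-A^Tq]$. Multiply its first row by $A^T$ and add it to the second. The system becomes $\delta x=\Phi^{-1}(y)\mathrm{Arr}(x)A^T\delta u$, $G\delta u=q$. The choices $q=0$ and $q=w$ give the first two assertions. By (4) and (6), the vector $\tilde x=x+\alpha\Delta x$ satisfies

$$A\tilde x=b-(1-\alpha)w,\qquad \Phi(y(\tilde u))\tilde x=A^Tb+\alpha^2\Delta x\circ\Delta y .$$

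This yields (7). □

## 4 Degeneracy in the Primal and Dual Problems

Fix a solution $x_*,u_*,y_*$ of (3). The vector $y_*$ determines the orthogonal Peirce decomposition $\mathbb R^n=V_1\oplus V_{1/2}\oplus V_0$. Blocks in which $y_*$ is zero belong to $V_1$, and blocks in which it is interior belong to $V_0$. A block in which $y_*=[y^0;\bar y]$ is a nonzero boundary point contributes $[y^0;\bar y]$ to $V_0$, the vector $[y^0;-\bar y]$ to $V_1$, and their orthogonal complement to $V_{1/2}$. Let $P_1,P_{1/2},P_0$ be the projectors. The following properties are standard [18].

- $V_1$ and $V_0$ are subalgebras with cones $K_i=K\cap V_i$. For $i=0,1$ the projector $P_i$ maps $K$ onto $K_i$ and $\operatorname{int}K$ onto $\operatorname{int}K_i$, the interior being taken in $V_i$.
- $V_1\circ V_0=0$, $(V_1+V_0)\circ V_{1/2}\subset V_{1/2}$ and $V_{1/2}\circ V_{1/2}\subset V_1+V_0$.
- For $p\in\operatorname{int}K_1$ and $q\in\operatorname{int}K_0$ the matrices $\mathrm{Arr}(p)$ and $\mathrm{Arr}(q)$ commute. They are positive definite on $V_1+V_{1/2}$ and on $V_0+V_{1/2}$, respectively.

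We have $y_*\in\operatorname{int}K_0$ and $x_*\in K_1$. Strict complementarity means that $x_*\in\operatorname{int}K_1$. Put

$$Z_1=V_1\cap\mathcal N(A),\qquad Z_0=V_0\cap\mathcal R(A^T),\qquad S=\{h: A^Th\in V_0\},$$

$$U=\{s\in u_*+S:\ y(s)\in\operatorname{int}K_0\}.$$

The set $U$ is open in $u_*+S$ and consists of dual solutions. Under strict complementarity it is the relative interior of the dual solution set. Dual non-degeneracy in the sense of [1, 17] means $Z_1=0$. Under strict complementarity, primal non-degeneracy means $S=0$, that is, uniqueness of the dual solution.

We study $F$ at the points $u=s+td$, where $s\in U$ and $d\in S^\perp$. Here $y(u)=\hat y+ty'$ with $\hat y=y(s)$ and $y'=-A^Td$. The matrix $\Phi(\hat y)$ is positive semidefinite with kernel $Z_1$, and $\Phi(\hat y)x_*=A^Tb$. For $t\ne0$ write $x=\hat x+tx'$ with $\hat x\in x_*+Z_1$ and $x'\in Z_1^\perp$. The equation $\Phi(y(u))x=A^Tb$ becomes

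$$\Phi(\hat y)x'+y'\circ(\hat x+tx')=0. \tag{8}$$

Call $d$ *admissible* if $P_{Z_1}\mathrm{Arr}(y')$ is nonsingular on $Z_1$. For admissible $d$ the linear system (8) is nonsingular at $t=0$. Indeed, its projection $P_{Z_1}(y'\circ\hat x)=0$ determines $\hat x$, and then $x'$ is found uniquely. Consequently $\Phi(y(u))$ is nonsingular for small $t\ne0$, and

$$F(s+td)=t\,\varphi(t,s,d),\qquad \varphi=Ax', \tag{9}$$

where $\varphi$ is rational and smooth near $t=0$. The map $F_1(s,d)=\varphi(0,s,d)$ is homogeneous of degree one in $d$.

Admissible directions exist under the Slater condition. In that case some $d\in S^\perp$ gives $P_1y'\in\operatorname{int}K_1$, and $\langle z,y'\circ z\rangle=\langle P_1y',z\circ z\rangle>0$ for $0\ne z\in Z_1$.

**Definition 1.** *A pair $(s,d)\in U\times S^\perp$ is called regular if $d$ is admissible and the $m\times m$ Jacobian $DF_1$ with respect to $(s,d)$ is nonsingular.*

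Regularity is expressed by an inequality $\pi(s,d)\ne0$ with a polynomial $\pi$, and it is preserved when $d$ is multiplied by a nonzero number. So if one regular pair exists, then almost all pairs are regular.

**Proposition 2.** *Uniformly on a compact set of regular pairs, $\Delta=\Delta(s+td)$ is defined for small $t>0$, and*

$$P_{S^\perp}\Delta=-td+O(t^2),\qquad P_S\Delta=O(t). \tag{10}$$

*Proof.* Write $\Delta=\delta s+t\,\delta d$ with $\delta s\in S$ and $\delta d\in S^\perp$. By (9), the Newton equation is $D\varphi\,(\delta s,\delta d)=-\varphi$. At $t=0$ this system is nonsingular, and by Euler's identity its solution is $(0,-d)$. The solution depends smoothly on $(t,s,d)$. □

The converse is also true.

**Proposition 3.** *Let admissible directions exist. Suppose that for every $(s,d)$ in a nonempty open subset of $U\times S^\perp$ the vector $\Delta=\Delta(s+td)$ is defined for small $t>0$, and $P_{S^\perp}\Delta=-td+o(t)$, $P_S\Delta=o(1)$. Then a regular pair exists.*

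*Proof.* The functions $\Delta(s+td)$ and $\det G(s+td)$ are rational. Near a generic point of the given open set they have Laurent expansions in $t$, which may be differentiated in $(s,d)$. By the hypothesis, $\Delta=\delta s+t\,\delta d$, where $(\delta s,\delta d)$ is smooth at $t=0$ and equals $(0,-d)$ there. Also $\det G=t^jg(s,d)(1+O(t))$, where $g\ne0$ is homogeneous of degree $j$ in $d$.

Differentiate the identity $G\Delta=-F$ in $u$, multiply by $G^{-1}$ and take the trace. By the symmetry of the second derivative of $F$,

$$\langle\Delta,\nabla\ln|\det G|\rangle=-m-\operatorname{div}\Delta .$$

As $t\to0$, the left side tends to $-j$, and $\operatorname{div}\Delta$ tends to $-\dim S^\perp$. Hence $j=\dim S$. But (9) gives $\det G=t^{\dim S}\det D\varphi$. Therefore $\det DF_1=g\ne0$. □

We turn to the existence of regular pairs. For $\hat x\in\operatorname{int}K_1$, $\hat y\in\operatorname{int}K_0$ and arbitrary $x',y'$ introduce the operators

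$$B_1=P_{Z_1}\mathrm{Arr}(\hat x)^{-1}\mathrm{Arr}(P_1y')\big|_{Z_1},\qquad B_0=P_{Z_0}\mathrm{Arr}(\hat y)^{-1}\mathrm{Arr}(P_0x')\big|_{Z_0}.$$

The inverses are taken in $V_1$ and $V_0$. An operator on the zero space is regarded as nonsingular.

**Lemma 2.** *Let $\hat x\in\operatorname{int}K_1$, $\hat y\in\operatorname{int}K_0$, $p\in\mathcal N(A)$ and $q\in\mathcal R(A^T)$.*

*(a) If $\hat y\circ p+\hat x\circ q=0$, then $p\in Z_1$ and $q\in Z_0$.*

*(b) Let $B_1$ and $B_0$ be nonsingular. If $\hat p\in Z_1$, $\hat q\in Z_0$ and*

$$\hat y\circ p+\hat x\circ q+y'\circ\hat p+x'\circ\hat q=0, \tag{11}$$

*then $\hat p=\hat q=0$.*

*(c) Let $s\in U$, let $d$ be admissible, and let $\hat x,x'$ solve (8) at $t=0$. If $\hat x\in\operatorname{int}K_1$ and $B_1,B_0$ are nonsingular, then $(s,d)$ is regular.*

*Proof.* (a) The three Peirce components of the equation give $P_1q=0$, $P_0p=0$ and $P_{1/2}q=-EP_{1/2}p$. Here $E=\mathrm{Arr}(\hat x)^{-1}\mathrm{Arr}(\hat y)$ is positive definite on $V_{1/2}$. Since $\langle p,q\rangle=0$, we get $P_{1/2}p=P_{1/2}q=0$.

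(b) The $V_1$-component of (11) is $\hat x\circ P_1q+P_1y'\circ\hat p=0$. Apply $P_{Z_1}\mathrm{Arr}(\hat x)^{-1}$ to it. Since $q\perp Z_1$, we obtain $B_1\hat p=0$. In the same way the $V_0$-component gives $B_0\hat q=0$.

(c) Differentiate (8), taken at $t=0$, along a vector $(\delta s,\delta d)$ from the kernel of $DF_1$. Then $A\delta x'=0$, and (11) holds with

$$p=\delta x',\qquad q=-A^T\delta d,\qquad \hat p=\delta\hat x,\qquad \hat q=-A^T\delta s .$$

By (b), $\delta s=0$ and $\delta\hat x=0$. By (a), $\delta d\in S$, and so $\delta d=0$. □

**Lemma 3.** *Let the Slater condition hold, and let the solution $x_*,u_*,y_*$ be strictly complementary.*

*(a) If the dual solution is unique, then a regular pair exists.*

*(b) In general, a regular pair exists for the equivalent problem with the constraints $TAx=Tb$, for almost every nonsingular $m\times m$ matrix $T$.*

*Proof.* The subspace $L=P_1\mathcal R(A^T)$ is the orthogonal complement of $Z_1$ in $V_1$. By the Slater condition it intersects $\operatorname{int}K_1$. Take any $v$ from the nonempty open set

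$$\{v\in\mathbb R^m:\ P_1A^Tv\in\operatorname{int}K_1\}. \tag{12}$$

Apply Lemma 1(c) in $V_1$ with $a=x_*$. Since $P_1A^T$ vanishes on $S$, we obtain $\hat x\in x_*+Z_1$ and $y'=-A^Td$ with $d\in S^\perp$ such that

$$\hat x\in\operatorname{int}K_1,\qquad P_1y'\in\operatorname{int}K_1,\qquad \hat x\circ P_1y'=P_1A^Tv. \tag{13}$$

The direction $d$ is admissible, and $P_{Z_1}(y'\circ\hat x)=0$. Thus $\hat x$ is the vector determined by (8) at $t=0$. By Lemma 1(b), $B_1$ is nonsingular. If $S=0$, then $Z_0=0$, and Lemma 2(c) proves (a). The same argument applies after any transformation $T$.

Let $S\ne0$. We first show that there are $s\in U$ and $v\in\mathbb R^m$ for which $B_0$ is nonsingular when

$$\hat y=y(s),\qquad P_0x'=\mathrm{Arr}(\hat y)^{-1}P_0A^Tv. \tag{14}$$

Consider the set $\mathcal F=\{h\in S: y_*-A^Th\in K_0\}$. It is the dual feasible set of a problem in the algebra $V_0$ with the surjective constraint operator $\bar A=P_SA|_{V_0}$. This problem satisfies the Slater condition. The set $\mathcal F$ contains no lines, so it has an exposed point $\bar h$ [19, Corollary 18.5.3 and Theorem 18.6].

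Choose the objective vector $\bar b$ in the relative interior of the normal cone to $\mathcal F$ at $\bar h$. Then $\bar b$ is a convex combination of normal vectors in which an exposing vector has positive weight. Hence $\bar h$ is the only maximizer, and $\bar b\ne0$. By the Slater condition, the normal cone is the image under $\bar A$ of the face of $K_0$ orthogonal to $y_*-A^T\bar h$. So $\bar b$ is the image of a relatively interior point of this face, and the auxiliary problem has a strictly complementary solution.

By (a), almost all directions at $\bar h$ are regular. Choose one which points to the interior of $\mathcal F$. By Propositions 2 and 1, the operator $J$ of the auxiliary problem is nonsingular at some point $h$ with $\hat y=y_*-A^Th\in\operatorname{int}K_0$. Equivalently, $\bar A\,\mathrm{Arr}(\hat y)^{-1}\mathrm{Arr}(\bar x)\bar A^T$ is nonsingular, where by (4) $\bar x=\mathrm{Arr}(\hat y)^{-1}A^Tv$ for some $v\in S$. Since $\mathcal R(\bar A^T)=Z_0$, this is the required assertion with $s=u_*+h$.

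Fix this $s$. Under (14), $\det B_0$ is a nonzero polynomial in $v$. Therefore $v$ can be taken from the set (12) with $B_0$ still nonsingular. Choose $\hat x$ and $y'$ by (13). The $V_1$-component of $A^Tv-y'\circ\hat x$ is zero, so the equation

$$\hat y\circ x'+y'\circ\hat x=A^Tv$$

has a solution $x'$. It satisfies (14), and its $V_1$-component is arbitrary.

Since $b\ne0$, we have $V_1\ne0$ and $\langle v,A\hat x\rangle>0$. Subtracting a large multiple of $\hat x$ from $x'$, we achieve $\langle v,Ax'\rangle<0$. We may also assume that $x'\perp Z_1$. Then there is a positive definite matrix $T^TT$ with $T^TTAx'=-v$. For this $T$ the vectors $\hat x,x'$ solve (8) at $t=0$ for the transformed problem, and $B_1$, $B_0$ are nonsingular.

Now keep $\hat y$ and $y'$ fixed and vary $T$. The subspaces $Z_1$, $Z_0$, the vector $\hat x$ and the operator $B_1$ do not change, while $x'$ is a rational function of $T$. Hence $B_0$ is nonsingular for almost every $T$. In the transformed problem the requirement $d\in S^\perp$ is met by adding to $y'$ a vector from $Z_0$, which affects neither $\hat x$, $x'$ nor $B_1$, $B_0$. It remains to apply Lemma 2(c). □

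## 5 Local Convergence of the Dual Methods

By (10), a unit step from a regular ray reduces the distance to $U$ quadratically. However, it may end on a ray which is not regular. A slightly shorter step almost preserves the ray. We use the rule

$$\alpha_k=1-\|\Delta(u_k)\|\,\ln\Bigl(1+\frac1{\|\Delta(u_k)\|}\Bigr), \tag{15}$$

which contains no parameters.

**Theorem 1.** *Let a regular pair exist for the solution $u_*$. By Lemma 3, this holds under the Slater condition and strict complementarity, if the dual solution is unique or if the equalities are multiplied by almost any matrix $T$.*

*(a) For every compact set $\mathcal C$ of regular pairs with $\|d\|=1$ there are $\bar t>0$ and $C$ with the following property. If $u_0=s_0+t_0d_0$, where $(s_0,d_0)\in\mathcal C$ and $0<t_0\le\bar t$, then the method (5), (15) is well defined and converges to a solution $\bar u\in U$ of (2). The errors $\varepsilon_k=\|u_k-\bar u\|$ satisfy*

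$$\varepsilon_{k+1}\le C\varepsilon_k^2\ln(1/\varepsilon_k),\qquad \varepsilon_k\le C\,t_0^{\,2^{k-1}}. \tag{16}$$

*(b) The set of starting points from which the method converges to a dual solution with order two has Lebesgue density one at every point of $U$ outside a proper algebraic subset of $u_*+S$. If $S=0$, it has density one at $u_*$.*

*Proof.* (a) Choose $\eta>0$ so that the closed $\eta$-neighbourhood $\mathcal C'$ of $\mathcal C$, taken among pairs with $\|d\|=1$, consists of regular pairs. Let $u_k=s_k+t_kd_k$ with $(s_k,d_k)\in\mathcal C'$ and small $t_k>0$. Put $L_k=\ln(1/t_k)$.

By (10), $t_k/2\le\|\Delta(u_k)\|\le Ct_k$. Hence $1-\alpha_k$ lies between $t_kL_k/C$ and $Ct_kL_k$. Again by (10),

$$t_{k+1}d_{k+1}=(1-\alpha_k)t_kd_k+O(t_k^2),\qquad s_{k+1}=s_k+O(t_k).$$

The first term on the right of the first equality dominates the second by a factor of order $L_k$. Therefore

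$$\frac{t_k^2L_k}{C}\le t_{k+1}\le Ct_k^2L_k,\qquad \|d_{k+1}-d_k\|\le\frac{C}{L_k},\qquad \|s_{k+1}-s_k\|\le Ct_k. \tag{17}$$

If $\bar t$ is small, then $\frac32L_k\le L_{k+1}\le2L_k$ and $t_{k+1}\le t_k/2$. So the total displacement of $(s_k,d_k)$ is at most $3C/L_0+2Ct_0<\eta$. By induction, all pairs $(s_k,d_k)$ belong to $\mathcal C'$, and (17) holds for every $k$.

It follows that $s_k\to\bar u\in U$ and $t_k\le\varepsilon_k\le Ct_k$. This gives the first inequality in (16). Furthermore, $L_{k+1}\ge2L_k-\ln(C2^kL_0)$. Dividing by $2^{k+1}$ and summing, we obtain

$$2^{-k}L_k\ge L_0-\ln(2CL_0)\ge L_0/2$$

for small $\bar t$. This gives the second inequality.

(b) For all $s\in U$ outside a proper algebraic subset, the polynomial $\pi(s,\cdot)$ is not identically zero. For such $s$ the regular directions form an open set of full measure in the unit sphere of $S^\perp$. Given $\epsilon>0$, take a compact set $D$ of such directions with relative measure at least $1-\epsilon$. The product of $D$ and a small closed ball around $s$ in $U$ consists of regular pairs. By (a), the method converges with order two from at least the fraction $1-\epsilon$ of every sufficiently small ball in $\mathbb R^m$ centered at $s$. □

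*Remark 1.* Under the assumptions of Theorem 1 in [1] we have $Z_1=0$, $S=0$ and $\hat x=x_*$. By Lemma 2(c), every direction is regular. Then (10) shows that the method with unit steps converges quadratically from a full neighbourhood of $u_*$, and the result of [1] is recovered.

*Remark 2.* In Theorem 1 the points $u_k$ need not be feasible. The theorem concerns the dual solution only, and the vectors $x(u_k)$ need not approach $K$.

The next example shows that the hypothesis of Theorem 1 does not imply strict complementarity.

**Example 1.** Let $m=3$, $b=[1;-1;0]$, $a=[1;-1;1]$, and write $q=-u=[q_0;q_1;q_2]$. Take two three-dimensional cones with the slack blocks

$$q,\qquad [\,1+\langle a,q\rangle;\ 1-\langle a,q\rangle;\ 2q_0\,].$$

Problem (2) consists in minimizing $\sigma=q_0-q_1$ subject to $q_0\ge\sqrt{q_1^2+q_2^2}$ and $\sigma+q_2\ge q_0^2$. Its only solution is $q=0$. Along the feasible curve $q=[\theta;\theta\sqrt{1-\theta^2};\theta^2]$ we have $\sigma=O(\theta^3)$, so quadratic growth fails.

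The solutions of $Ax=b$ in $V_1$ are $[b-\kappa a;\ \kappa f]$, where $f=[\frac12;-\frac12;0]$. Such a vector belongs to $K$ only for $\kappa=0$. Hence strict complementarity fails in both blocks. The solution is dual degenerate because $Z_1\ne0$. It is primal degenerate because $\mathrm{Arr}(x_*)$ has rank $2<m$.

Nevertheless, regular directions exist. Take $d=-q$ and $v=-F_1$. The $V_1$-component of (8) at $t=0$ reads $v=q\circ(b-\kappa a)$, $\langle a,v\rangle=\kappa\langle a,q\rangle$. This gives

$$\kappa=\frac{2\sigma+q_2}{3\sigma+3q_2+q_0},\qquad v=[\,(1-\kappa)\sigma-\kappa q_2;\ -(1-\kappa)\sigma;\ (1-\kappa)q_2-\kappa q_0\,],$$

and $d$ is admissible when the denominator is nonzero. Consequently

$$\sigma=2v_0-v_1+v_2,\quad \kappa\sigma=2v_0+v_2,\quad \kappa q_2=-v_0-v_1,\quad \kappa q_0=(1-\kappa)q_2-v_2 .$$

Thus $q$ is a rational function of $v$, and $DF_1$ is nonsingular almost everywhere. Theorem 1 applies.

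**Example 2.** None of the restrictions in Theorem 1 and Lemma 3 can simply be omitted.

(i) *Exceptional starting points.* Let $y(u)=[-u_1;-u_2;-u_1-u_2]$, $K=\mathbb R^3_+$ and $b=[1;1]$. Lemma 3(a) applies to $u_*=0$. But $\det\Phi(y(u))=-2(u_1+u_2)+O(\|u\|^2)$ vanishes on a curve through $u_*$, and on this curve the method is undefined.

(ii) *The Slater condition.* Let $y(u)=[-u;u]$, $K=\mathbb R^2_+$ and $b=1$. The dual solution is unique and strict complementarity holds, but $F\equiv-1$.

(iii) *The matrix $T$.* Let $y(u)=-u$, $K=\mathbb R^2_+$ and $b=[1;0]$. The second component of $F$ vanishes identically, so $T=I$ is not suitable in Lemma 3(b).

(iv) *Strict complementarity.* Maximize $u_1$ subject to $\|u\|\le1$ and $u_2\ge0$, where $u\in\mathbb R^2$. Here $Z_1=0$ and $S=0$, so $F_1=G(u_*)d$. In the half-line block both $x_*$ and $y_*$ vanish. Hence $J$ has a zero row, and no regular pair exists.

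## 6 Global Convergence of the Dual Methods

Suppose that the starting point satisfies

$$y(u_0)\in\operatorname{int}K,\qquad A^Tw_0\in\operatorname{int}K,\qquad\text{where } w_0=w(u_0). \tag{18}$$

This is possible only if the primal feasible set is bounded. Corollary 1 shows how to arrange (18) for an arbitrary problem.

By (4) and Lemma 1, $x(u_0)\in\operatorname{int}K$. Choose $\beta>0$ so small that

$$A^Tv\in\operatorname{int}K,\qquad x^v:=x(u_0)-A^T(AA^T)^{-1}(v-w_0)\in\operatorname{int}K$$

whenever $\|v-w_0\|\le2\beta$. Note that $Ax^v=b-v$. Put $\beta_k=\frac13\beta(k+1)^{-3/2}$, so that $\sum\beta_k<\beta$.

The steps in (5) are now chosen as follows. Let $t_0=1$. At iteration $k$ let $\bar\alpha_k\in(0,1)$ be the root of the equation

$$(k+1)^2t_k\alpha^2=1-\alpha. \tag{19}$$

Take as $\alpha_k$ the first of the numbers $\bar\alpha_k,\bar\alpha_k/2,\bar\alpha_k/4,\dots$ for which $\tilde u=u_k+\alpha\Delta(u_k)$ satisfies

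$$y(\tilde u)\in\operatorname{int}K,\qquad \|w(\tilde u)-(1-\alpha)w(u_k)\|\le\beta_k(1-\alpha)t_k. \tag{20}$$

Then set $t_{k+1}=(1-\alpha_k)t_k$.

By (20), the vector $w(u_k)/t_k$ moves by at most $\beta_k$ at step $k$. Thus it stays within distance $\beta$ of $w_0$, and the pairs $(u_k,t_k)$ belong to the set

$$\mathcal W=\{(u,t):\ 0<t\le1,\ \ y(u)\in\operatorname{int}K,\ \ \|w(u)/t-w_0\|\le2\beta\}.$$

On $\mathcal W$ the matrix $\Phi(y(u))$ is positive definite. Below $x=x(u)$, $y=y(u)$ and $v=w(u)/t$.

**Lemma 4.**

*(a) On $\mathcal W$ the vectors $x$ and $u$ are bounded, $x\in\operatorname{int}K$, $y\succeq te/C$, and $G(u)$ is nonsingular. For every $\bar t>0$ the part of $\mathcal W$ with $t\ge\bar t$ is compact.*

*(b) If a strictly complementary solution exists, then on $\mathcal W$*

$$\|\Delta x\|+\|\Delta(u)\|\le Ct,\qquad \|A\Phi^{-1}(y)\|\le C,$$

*and the distance from $x$ to the primal solution set is at most $Ct$.*

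*Proof.* (a) By (4), $x\circ y=tA^Tv\succeq te/C$. Lemma 1(a),(b) shows that $x\in\operatorname{int}K$. If $J(\delta x,\delta u)=0$, then $A^T\delta u=\mathrm{Arr}(x)^{-1}\mathrm{Arr}(y)\delta x$ is orthogonal to $\delta x$. By Lemma 1(b), $\delta x=0$, and so $\delta u=0$. Thus $J$ and $G$ are nonsingular.

The equality $\langle A^Tv,x\rangle=\langle v,b-tv\rangle$ bounds $x$. The vector $x-(1-t)x_*-tx^v$ lies in $\mathcal N(A)$, so it is orthogonal to $y-y_*$. This gives

$$(1-t)\langle x_*,y\rangle+t\langle x^v,y\rangle+\langle x,y_*\rangle=\langle x,y\rangle+t\langle x^v,y_*\rangle\le Ct .$$

All terms on the left are nonnegative. Therefore $y$ and $u$ are bounded, and

$$\langle x_*,y\rangle+\langle x,y_*\rangle\le Ct. \tag{21}$$

Lemma 1(a), applied to $y-tx^{-1}/C$, gives $y\succeq tx^{-1}/C$. Since $x$ is bounded, $y\succeq te/C$, and compactness follows.

(b) Let $x_*,y_*$ be strictly complementary, and use the notation of Sect. 4. By compactness it suffices to consider small $t$. The proof has four steps.

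*Step 1: lower bounds.* From $y\succeq tx^{-1}/C$ and (21) we get $\langle e,Q_{x^{-1/2}}x_*\rangle=\langle x^{-1},x_*\rangle\le C$. Hence $Q_{x^{-1/2}}x_*\preceq Ce$, that is, $x\succeq x_*/C$. Symmetrically, $y\succeq y_*/C$. So $P_1x$ and $P_0y$ stay in compact subsets of $\operatorname{int}K_1$ and $\operatorname{int}K_0$. By (21), $P_0x=O(t)$ and $P_1y=O(t)$.

*Step 2: distance to the solutions.* Put $p=P_{1/2}x$, $q=P_{1/2}y$ and $\eta=t+\|p\|+\|q\|$. Let $\hat x$ be the projection of $x$ onto $x_*+Z_1$, let $s$ be the projection of $u$ onto $u_*+S$, and let $\hat y=y(s)$. The linear equations defining these affine sets are violated by $O(\eta)$. Therefore $x-\hat x$ and $u-s$ are $O(\eta)$, and

$$\langle x-\hat x,\,y-\hat y\rangle=\langle w,u-s\rangle=O(t\eta).$$

The $V_1$- and $V_0$-parts of the left side are $O(t\eta)$ by Step 1. Hence $\langle p,q\rangle=O(t\eta)$.

The $V_{1/2}$-component of $x\circ y=O(t)$ gives $P_1x\circ q+P_0y\circ p=O(t)$. Thus $q=-Ep+O(t)$ with a bounded and uniformly positive definite operator $E$. It follows that $\|p\|^2=O(t\eta)$ and $\eta\le C(t+\|p\|)$, whence $\eta=O(t)$.

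So $x=\hat x+tx'$ and $y=\hat y+ty'$ with bounded $x'$ and $y'$. For small $t$ the vectors $\hat x$ and $\hat y$ stay in compact subsets of $\operatorname{int}K_1$ and $\operatorname{int}K_0$. In particular, $\hat x$ is a primal solution.

*Step 3: the bound $\|J^{-1}\|\le C/t$.* Suppose that it fails. Then there is a sequence of points of $\mathcal W$ with $t\to0$ and of unit vectors $\delta$ with $J\delta=o(t)$. Write $J=\hat J+tJ'$, where $\hat J$ is the operator $J$ formed from $\hat x,\hat y$, and

$$J'(\delta x,\delta u)=[0;\ y'\circ\delta x-x'\circ A^T\delta u].$$

By Lemma 2(a), the kernel of $\hat J$ is the fixed subspace $Z_1\times S$. By compactness, $\hat J$ is uniformly injective on its orthogonal complement. Since $\hat J\delta=O(t)$, we have $\delta=\hat\delta+t\delta'$ with $\hat\delta\in Z_1\times S$ and bounded $\delta'$.

Pass to a subsequence along which all bounded quantities converge. In the limit $\hat J\delta'+J'\hat\delta=0$ with $\|\hat\delta\|=1$, which is a relation of the form (11). Moreover, in the limit $P_1y'\in K_1$ and $P_0x'\in K_0$. Dividing $x\circ y=tA^Tv$ by $t$, we also get

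$$\hat x\circ P_1y'=P_1A^Tv\in\operatorname{int}K_1,\qquad \hat y\circ P_0x'=P_0A^Tv\in\operatorname{int}K_0 .$$

By Lemma 1(b), $B_1$ and $B_0$ are nonsingular. Lemma 2(b) now gives $\hat\delta=0$, a contradiction.

*Step 4: the required estimates.* Since $\hat x\circ\hat y=0$,

$$J(x-\hat x,\,u-s)=[Ax-b;\ x\circ y+t^2x'\circ y'].$$

Comparison with (6) yields

$$(\Delta x,\Delta)=-(x-\hat x,\,u-s)+t^2J^{-1}[0;\ x'\circ y']=O(t).$$

Finally, let $\xi=\Phi^{-1}(y)z$ with $\|z\|=1$. By (a), $\|\xi\|\le C/t$. Hence $\Phi(\hat y)\xi=z-ty'\circ\xi$ is bounded. The matrix $\Phi(\hat y)$ vanishes on $Z_1$ and is uniformly positive definite on $Z_1^\perp$. So the component of $\xi$ in $Z_1^\perp$ is bounded. Since $Z_1\subset\mathcal N(A)$, the vector $A\xi$ is bounded too. □

**Theorem 2.** *Let $u_0$ satisfy (18). Then the method (5), (19), (20) is well defined.*

*(a) The sequence $[x(u_k);u_k;y(u_k)]$ is bounded, and all its limit points solve (3).*

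*(b) Suppose that a strictly complementary solution exists. Then $\alpha_k=\bar\alpha_k$ for large $k$, $\alpha_k\to1$, and $u_k$ converges with order two to a dual solution $\bar u$. For large $k$ the errors $\varepsilon_k=\|u_k-\bar u\|$ satisfy*

$$\varepsilon_{k+1}\le C\varepsilon_k^2\bigl(\ln\ln(1/\varepsilon_k)\bigr)^2,$$

*and the distance from $x(u_k)$ to the primal solution set is at most $C\varepsilon_k$.*

*Proof.* By Lemma 4(a), $\Delta(u_k)$ is defined. By (7), the test (20) holds for all small $\alpha$. So the method is well defined.

(a) Suppose that $t_k\ge\bar t>0$ for all $k$. By compactness and (7), there is $c_1>0$ such that (20) holds for all $\alpha\le c_1/(k+1)$. Also $\bar\alpha_k\ge1/(2k+2)$, because $t_k\le1$. Thus $\sum\alpha_k=\infty$, which contradicts $t_k\ge\bar t$. Hence $t_k\to0$ and $w(u_k)\to0$. The assertion follows from (4) and Lemma 4(a).

(b) Let $I_k$ be the set of $\alpha\in[0,\bar\alpha_k]$ for which $(u_k+\alpha\Delta(u_k),(1-\alpha)t_k)\in\mathcal W$. It contains zero, and it is closed by Lemma 4(a). For $\alpha\in I_k$, formulas (7), (19) and Lemma 4(b) give

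$$\|w(\tilde u)-(1-\alpha)w(u_k)\|\le C\alpha^2t_k^2\le\frac{C(1-\alpha)t_k}{(k+1)^2}.$$

For large $k$ this implies (20), and hence $\|v-w_0\|\le\beta<2\beta$ at the point $\tilde u$. So $I_k$ is also open in $[0,\bar\alpha_k]$ and coincides with this segment. Thus $\alpha_k=\bar\alpha_k$ for large $k$.

Put $\rho_k=(k+1)^2t_k$, so that $\rho_k\alpha_k^2=1-\alpha_k$ for large $k$. If $\rho_k\ge1$, then $\alpha_k<0.62$ and

$$\sqrt{t_k}-\sqrt{t_{k+1}}\ge\frac{\alpha_k\sqrt{t_k}}2=\frac{\sqrt{1-\alpha_k}}{2(k+1)}\ge\frac{0.3}{k+1}.$$

The harmonic series diverges, so $\rho_k<1$ for arbitrarily large $k$. For such $k$ we have $1-\alpha_k<0.4$ and $\rho_{k+1}\le0.9\rho_k$. Hence $\rho_k\to0$ and $\alpha_k\to1$. Furthermore,

$$t_{k+1}\le(k+1)^2t_k^2,\qquad \rho_{k+1}\le4\rho_k^2. \tag{22}$$

Therefore $t_k=O(q^{2^k})$ with some $q<1$, and $k=O(\ln\ln(1/t_k))$.

Since $\|\Delta(u_k)\|\le Ct_k$, the sequence $u_k$ converges to a dual solution $\bar u$, and $\varepsilon_k\le Ct_k$. On the other hand, $x_*\ne0$ and $y(u_k)\succeq t_ke/C$. Hence

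$$\langle b,\bar u-u_k\rangle=\langle x_*,y(u_k)\rangle\ge t_k/C,$$

and $\varepsilon_k\ge t_k/C$. The assertions now follow from (22) and Lemma 4(b). □

**Corollary 1.** *Let $x_*$ be any primal solution. Take a number $M$ such that $M>\langle e,x_*\rangle$ and $A^Tb+Me\in\operatorname{int}K$. Add to (1) a variable $\xi\ge0$ with zero cost and the equality $\langle e,x\rangle+\xi=M$. Then $u_0=[0;-\Lambda]$ satisfies (18) for the enlarged problem for all large $\Lambda$.*

*All limit points of the method started at $u_0$ have the form $[\bar u;0]$, where $\bar u$ solves (2). If (3) has a strictly complementary solution, then the method converges with order two.*

*Proof.* At $u_0$ the slack vector is $[c+\Lambda e;\Lambda]$, which is interior for large $\Lambda$. As $\Lambda\to\infty$, we have $x(u_0)\to0$ and $w_0\to[b;M]$. The transposed constraint matrix of the enlarged problem maps $[b;M]$ to the interior point $[A^Tb+Me;M]$. This proves (18).

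The vectors $[x_*;M-\langle e,x_*\rangle]$ and $[u_*;0]$ solve the enlarged problems. The last primal component is positive, so every dual solution has zero last component, and its remaining part solves (2).

If $\tilde x$ is the primal part of a strictly complementary solution of (3), then so is $(1-\theta)x_*+\theta\tilde x$ for $0<\theta\le1$. For small $\theta$ this vector satisfies the bound strictly. Hence the enlarged problem also has a strictly complementary solution. It remains to apply Theorem 2. □

## 7 Conclusion

The dual Newton direction of [1] keeps order two at degenerate solutions, provided that the steps are slightly shortened. Locally this holds from a set of starting points of density one whenever a regular pair exists. That condition covers strictly complementary problems with a Slater point, after a generic transformation of the equalities if the dual solution is not unique. It also covers some problems without strict complementarity. With one bounding constraint, strict complementarity alone gives global convergence with order two.

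Two questions remain open. We do not know whether unit steps converge from almost all nearby points at a degenerate solution. We also do not have a description in terms of the primal solutions of all problems without strict complementarity that admit a regular pair.
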